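# The Exact Error Exponent of Subsampling Based Community Detection with a Fixed Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract:** `SONNET` runs a parent community detection algorithm on subgraphs that share a fixed overlap, reshuffles the other nodes repeatedly, and takes a vote. We find its best error exponent over all parents that see only their own subgraph and are not told which nodes form the overlap. The model is a stochastic blockmodel with a fixed number of communities. The subgraphs have polynomial size, a nonvanishing share of nodes outside the overlap, and a diverging degree scale $D=O(\log n)$. If the number of repetitions is subexponential in $D$, the optimal error is $e^{-JD}$ to first order in the exponent, for an explicit constant $J$. The lower bound holds while this rate leaves polynomially many errors per subgraph. The upper bound uses known model parameters and an overlap much larger than $\log n$. A positive overlap fraction bounds $J$ uniformly in the numbers of subgraphs and repetitions. Thus `SONNET` can use every node pair of a network far above the exact recovery threshold and still fail with every such parent. A two-community example shows that the restriction to subexponentially many repetitions is necessary.

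*Key words and phrases:* Community detection, error exponent, lower bound, majority vote, stochastic blockmodel, subsampling.

## 1 Introduction

Divide and conquer methods make community detection feasible on large networks by running a parent algorithm on small subgraphs and combining the outputs. `SONNET` (Chakrabarty et al., 2025) uses $s$ subgraphs that share $o$ nodes and have $m$ further nodes each. It matches their labels on the overlap, reshuffles the other nodes $r$ times, and takes a vote. For spectral clustering on a stochastic blockmodel with sparsity $\alpha_n$, its authors prove an error bound of order $1/D$, where $D=(o+m)\alpha_n$. They support the repetition step by showing that the expected proportion of unused node pairs decays geometrically in $r$.

We ask how far this error bound can be improved by choosing the best parent. Enough repetitions use every node pair, so one might hope to recover the accuracy available from the whole network. A lower bound based on the set of observed pairs cannot rule this out.

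The obstacle is that an edge from a node to the overlap affects all of its votes, while any other edge affects only a fraction $1/s$ of them. We show that no parent can correct this imbalance with subexponentially many repetitions, unless it is told where the overlap is. Under the conditions of Section 3, we compute the resulting loss exactly.

Section 2 gives the definitions, Section 3 the results, and Section 4 the proofs. Section 5 discusses earlier work and the ideas borrowed from it. Section 6 evaluates the exponent in examples.

## 2 Definitions and Algorithms

### 2.1 `SONNET` on SBM

**Stochastic Blockmodel** Fix $K\ge2$, a probability vector $\pi$ with positive entries, and a symmetric invertible $K\times K$ matrix $B$ with positive entries. The labels $g_1,\dots,g_n$ are independent with law $\pi$. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(\alpha_nB_{g_ig_j})$, and $A_{ii}=0$. Put $\mu_{kc}=\pi_cB_{kc}$. The rows $\mu_1,\dots,\mu_K$ of this matrix are distinct.

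The *symmetric model* has $K=2$, $\pi=(1/2,1/2)$ and $B_{11}=B_{22}=a>b=B_{12}$. The error $\delta(\hat g,g)$ is the proportion of mislabeled nodes, minimized over permutations of the labels.

**Parent Algorithm** A parent is any map, possibly randomized, that takes a node set $S$ and its induced adjacency matrix $A_S$ and returns a labeling of $S$. It may know all model and tuning parameters and use unlimited computation. It is not told which nodes of $S$ form the overlap. Different calls use independent randomness.

Write $n=o+sm$, $d=o+m$, $D=d\alpha_n$ and $R=r+1$. Algorithm 1 states the procedure, with our conventions for ties and for the votes of overlap nodes.

---
**Algorithm 1** `SONNET`

**Input** An adjacency matrix $A$, a parent, and parameters $s,o,r$.

**Output** A labeling $\hat g$.

1. Draw a uniformly random set $S_0$ of $o$ nodes. Let $V$ be its complement.
2. Independently in each round $\rho=0,\dots,r$, split $V$ uniformly into parts $S'_{1\rho},\dots,S'_{s\rho}$ of size $m$. Run the parent on each $S_0\cup S'_{q\rho}$.
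3. Permute the label names of each output to match, on $S_0$, the first output of round 0. Use exhaustive or greedy matching of the confusion matrix.
4. Let $S_\rho(i)$ be the node set of the subgraph of round $\rho$ containing $i$, taking the first subgraph if $i\in S_0$. The vote $v_{i\rho}$ is the matched label of $i$ there.
5. Let $\hat g_i$ be the most frequent vote of $i$. Break ties by a uniformly random ranking of the labels, drawn independently for each node.
---

We use the following conditions as $n\to\infty$.

**(C1)** $s\ge2$, $r\le n$, $m\ge n^{\epsilon_0}$ for a constant $\epsilon_0>0$, $D\to\infty$ and $D=O(\log n)$.

**(C2)** $o/d\to\kappa\in[0,1)$, $s\to\sigma\in\{2,3,\dots,\infty\}$ and $\lceil R/2\rceil\to h\in\{1,2,\dots,\infty\}$, with $(\kappa,\sigma,h)\ne(0,\infty,\infty)$.

### 2.2 The Exponent

Let $\omega$ equal 1 with probability $\kappa$. Otherwise let it equal $\{1+\mathrm{Binomial}(h-1,1/\sigma)\}/h$, read as $1/\sigma$ when $h=\infty$. Define
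$$\Lambda(\theta)=E\,\frac{e^{\theta\omega}-1}{\omega},$$
where the ratio is $\theta$ at $\omega=0$. For finite $\sigma$ and $h$,
$$\Lambda(\theta)=\kappa(e^\theta-1)+(1-\kappa)\sigma\left\{\Big(1+\frac{e^{\theta/h}-1}{\sigma}\Big)^h-1\right\}.$$
Let $\Lambda^*(y)=\sup_\theta\{\theta y-\Lambda(\theta)\}$. For $x\in\mathbb R^K$, set
$$I_k(x)=\sum_{c=1}^K\mu_{kc}\Lambda^*\Big(\frac{x_c}{\mu_{kc}}\Big),\qquad J=J(\kappa,\sigma,h)=\min_{k\ne l}\,\inf_x\,\max\{I_k(x),I_l(x)\}.\tag{2.1}$$

The derivative $\Lambda'(\theta)=Ee^{\theta\omega}$ increases strictly from $y_0=P(\omega=0)<1$ to infinity. Hence $\Lambda^*$ is infinite below $y_0$, is continuous on $[y_0,\infty)$, and vanishes only at 1. The ratio $(e^{\theta w}-1)/w$ is nondecreasing in $w$. Thus $\Lambda(\theta)\le e^\theta-1$, and
$$\Lambda^*(y)\ge y\log y-y+1\qquad(y\ge0).\tag{2.2}$$
The sublevel sets of $I_k$ are therefore compact and convex, and $0<J<\infty$.

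Write $J_1$ for the value of (2.1) when $\omega\equiv1$. This is the smallest Chernoff–Hellinger divergence between two communities (Abbe and Sandon, 2015). The optimal error exponent on the whole network is $n\alpha_nJ_1$ (Yun and Proutiere, 2016).

## 3 Theoretical Results

The first theorem limits every parent, and the second shows that the limit is attained.

**Theorem 1.** *Assume (C1), (C2) and $\limsup JD/\log m<1$. For each $\eta>0$ there is $\beta>0$ such that, if $r\le e^{\beta D}$, every sequence of parents satisfies*
$$\liminf_{n\to\infty}P\big(\delta(\hat g,g)\ge e^{-(J+\eta)D}\big)>0.$$
*If $h=\infty$, this probability tends to 1.*

**Theorem 2.** *Assume (C1), (C2) and $o/\log n\to\infty$. For each $\eta>0$ there is a polynomial-time parent, using the model and tuning parameters, such that*
$$P\big(\delta(\hat g,g)\le e^{-(J-\eta)D}\big)\to1.$$

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $\log(sR)/\log n\to0$ and $D/\log n\to t>0$. If $tJ>1$, some parent gives $P(\delta(\hat g,g)=0)\to1$. If $tJ<1$, no parent does.*

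The corollary follows from the two theorems because $n/(sm)\le d/m$ is bounded, so $\log m/\log n\to1$.

Theorem 1 applies for every $\eta$ when $\log R/D\to0$. The next result shows that any exponential growth of $r$ can invalidate this conclusion.

**Theorem 3.** *In the symmetric model, assume (C1) and (C2), with $s$ fixed and $0<\kappa<1$. Suppose $r\ge e^{\beta D}$ for a constant $\beta>0$, and let $J=J(\kappa,s,\infty)$. There are $\eta>0$ and a polynomial-time parent such that*
$$P\big(\delta(\hat g,g)\le e^{-(J+\eta)D}\big)\to1.$$

We finally describe how $J$ depends on the tuning parameters.

**Proposition 1.** *Let $(\kappa,\sigma,h)$ be as in (C2).*

1. *We have $J(\kappa,\sigma,1)=J_1$ and $J\le hJ_1$. For finite $\sigma$, $J(0,\sigma,\infty)=\sigma J_1$. If $\kappa>0$, then $J\le J(\kappa,\infty,\infty)<\infty$.*
2. *In the symmetric model,*
$$J=\max_{\theta}\ -\tfrac12\{a\Lambda(-\theta)+b\Lambda(\theta)\}.\tag{3.1}$$
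*For $\kappa>0$ and all $\sigma,h$,*
$$J\le\frac{a-b}{2}\log\frac{a}{\kappa b}.\tag{3.2}$$
*Moreover, $J(1/2,\infty,\infty)=\frac{a-b}{4}\log(a/b)$.*
3. *In the symmetric model, as $a\downarrow b$,*
$$\frac{J}{J_1}\to\frac{1}{1-(1-\kappa)(1-1/\sigma)(1-1/h)}.\tag{3.3}$$

## 4 Supporting results and proofs

Constants do not depend on $n$ or on the parent in Theorem 1. Inequalities are asserted for all large $n$. We use Hoeffding's inequality for sampling both with and without replacement. By (C1), $D$ and $\log n$ are $O(\log d)$.

### 4.1 Regularity of the subgraphs

Let $H$ be a fixed positive integer with $H\le R$, or let $H=\infty$. The *watched rounds* $\mathcal R$ are the last $H$ rounds if $H$ is finite, and all rounds otherwise. For $j\ne i$, put
$$w_{ij}=\begin{cases}H^{-1}\sum_{\rho\in\mathcal R}\mathbf 1\{j\in S_\rho(i)\},&H<\infty,\\ \mathbf 1\{j\in S_0\}+s^{-1}\mathbf 1\{j\in V\},&H=\infty.\end{cases}$$
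Let $N_{i\rho}\in\mathbb Z^K$ count the neighbors of $i$ in $S_\rho(i)$ by true label. Define $\bar N_i$ by $\bar N_{ic}=\sum_{j\neq i:\,g_j=c}w_{ij}A_{ij}$. For finite $H$, this is the average of the watched $N_{i\rho}$.

Let $\Lambda_n$ be the function $\Lambda$ with parameters $(o/d,s,H)$. It converges locally uniformly, together with its derivative, to the function with parameters $(\kappa,\sigma,H)$.

**Lemma 1.** *There is an event $\mathcal G$, determined by the labels and the sampled node sets, with $P(\mathcal G^c)\le e^{-d^{1/4}}$ and the following property. On $\mathcal G$, uniformly in $i$, $c$, $\rho\in\mathcal R$ and bounded $\theta$,*
$$\sum_j(e^{\theta w_{ij}}-1)=\pi_cd\,\Lambda_n(\theta)+O(d^{2/3}),\tag{4.1}$$
$$\sum_{j\in S_\rho(i)}e^{\theta w_{ij}}=\pi_cd\,\Lambda_n'(\theta)+O(d^{2/3}),\qquad\sum_jw_{ij}e^{\theta w_{ij}}=\pi_cd\,\Lambda_n'(\theta)+O(d^{2/3}).\tag{4.2}$$
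*All sums are over $j\ne i$ with $g_j=c$.*

*Proof.* A binomial or hypergeometric count with sample size at most $d$ is within $d^{2/3}$ of its mean, except with probability $2e^{-2d^{1/3}}$. We apply this to $O(n^2)$ counts. First, the overlap has $\pi_co+O(d^{2/3})$ nodes with label $c$, and each part has $\pi_cm+O(d^{2/3})$. Summing these counts proves the claims for $H=\infty$.

For finite $H$, fix a nonempty $T\subset\mathcal R$. We count the nodes of $V\setminus\{i\}$ that have label $c$ and lie in $S_\rho(i)$ for exactly the watched rounds in $T$. Start with the part from one round of $T$. Impose membership or nonmembership in each other watched round, and then impose the label. Each membership step is hypergeometric, with inclusion probability $1/s+O(1/m)$. The count is therefore
$$\pi_cm\,s^{-(|T|-1)}(1-1/s)^{H-|T|}+O(d^{2/3}).$$
These nodes have $w_{ij}=|T|/H$. Summing over $T$ by the binomial theorem gives (4.1) and (4.2). □

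Since $\sum_jw_{ij}\le d$, equation (4.1) has the following consequence. On $\mathcal G$, for bounded $\theta\in\mathbb R^K$,
$$\begin{aligned}\log E\big[e^{\langle\theta,\bar N_i\rangle}\mid\text{labels, node sets}\big]&=\sum_{j\ne i}\log\{1+\alpha_nB_{g_ig_j}(e^{\theta_{g_j}w_{ij}}-1)\}\\&=D\sum_c\mu_{g_ic}\Lambda_n(\theta_c)+O(d^{-1/4}).\end{aligned}\tag{4.3}$$

### 4.2 Proof of lower bound

We put weights on two rare groups of nodes from different communities. Their edges to $S_0$ and to $V$ have different distributions, but the groups look alike inside any watched subgraph. Every parent then gives the two groups nearly the same votes.

Take $H=h$. It suffices to prove Theorem 1 for small $\eta$, so we may assume that
$$M:=e^{(J+\eta/2)D}\le m^{1-\epsilon_1}$$
for some $\epsilon_1>0$. By (2.1) and continuity of $\Lambda^*$, there are $k\ne l$ and $x$ such that $I_u(x)<J+\eta/8$ and $x_c/\mu_{uc}>y_0$ for all $c$ and both $u\in\{k,l\}$. Define $\theta^u\in\mathbb R^K$, depending on $n$, by
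$$\mu_{uc}\Lambda_n'(\theta_c^u)=x_c.\tag{4.4}$$
These vectors converge, and $\langle\theta^u,x\rangle-\sum_c\mu_{uc}\Lambda_n(\theta_c^u)\to I_u(x)$.

Fix $\gamma>0$ with $\gamma\|\theta^u\|_\infty\le\eta/8$. If $h<\infty$, let $T_i$ be the event that $\|N_{i\rho}-Dx\|_1\le\gamma D$ in every watched round. If $h=\infty$, let it be the event $\|\bar N_i-Dx\|_1\le\gamma D$. For $i\in V$, set
$$L_i^u=\exp\Big\{\langle\theta^u,\bar N_i\rangle-D\sum_c\mu_{uc}\Lambda_n(\theta_c^u)\Big\},\qquad W_i^u=\frac{\mathbf 1\{g_i=u\}}{\pi_u}\,\mathbf 1_{T_i}\,L_i^u.$$
Our choices ensure that $0\le W_i^u\le M$.

**Lemma 2.** *Fix $q$ and $\rho\in\mathcal R$, and let $S=S_0\cup S'_{q\rho}$. Let $(i,i')$ be a uniformly random ordered pair of distinct nodes of $S'_{q\rho}$. Let $G\in[0,1]$ be any function of $(S,i,i',A_S)$ and independent randomness. There is a number $\Gamma$ such that, for all $u,u'\in\{k,l\}$,*
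$$E[W_i^uW_{i'}^{u'}G]=\Gamma+O(e^{-\epsilon_2D}),$$
*where $\epsilon_2>0$ and the implied constant do not depend on $G$. If $G\equiv1$, one can take $\Gamma=1$. Also, $EW_i^u=1+O(e^{-\epsilon_2D})$.*

*Proof.* Part 1: change of measure. Condition on $g_i=u$ and $g_{i'}=u'$, which cancels the factors $1/\pi_u$ and $1/\pi_{u'}$. Let $\mathcal D$ consist of all labels, all node sets, and $(i,i')$. Let $Q^{uu'}$ be the law with density
$$L_i^uL_{i'}^{u'}\big/E[L_i^uL_{i'}^{u'}\mid\mathcal D]$$
with respect to this conditional law. It leaves the distribution of $\mathcal D$ unchanged.

The two rows share only the entry $A_{ii'}$, which affects the denominator by a factor $1+O(\alpha_n)$. By (4.3), the denominator is $1+O(d^{-1/4})$ on $\mathcal G$. The event $\mathcal G^c$ contributes $O(M^2e^{-d^{1/4}})$. Hence
$$E[W_i^uW_{i'}^{u'}G]=E_{Q^{uu'}}[\mathbf 1_{T_i\cap T_{i'}}G]+O(d^{-1/4}).\tag{4.5}$$

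Under $Q^{uu'}$, the edges are independent given $\mathcal D$. For $j\ne i,i'$, the edge $ij$ has probability
$$\alpha_nB_{ug_j}\exp(\theta^u_{g_j}w_{ij})\{1+O(\alpha_n)\},$$
and similarly for $i'j$. The edge $ii'$ has probability $O(\alpha_n)$, and other edges are unaffected. By (4.2) and (4.4), on $\mathcal G$ the vector $\bar N_i$ and every watched count vector of $i$ have mean $Dx+O(d^{-1/4})$. The same holds for $i'$. Their coordinates are sums of independent variables in $[0,1]$. Bernstein's inequality therefore removes the indicator in (4.5) at a cost exponentially small in $D$.

Part 2: the input of the parent. Put $S^-=S\setminus\{i,i'\}$ and $Y=(S,i,i',g_{S^-},A_{S^-})$. The law of $Y$ under $Q^{uu'}$ does not depend on $(u,u')$. Let $Z$ record $A_{ii'}$ and, for each label, the numbers of nodes of $S^-$ adjacent to $i$, to $i'$, and to both.

Given $Y$, the joint law of the sampled node sets and the two rows is invariant under label-preserving permutations of $S^-$. Here we use that $Y$ does not reveal $S_0$. Thus, given $(Y,Z)$, the two rows of $A_S$ are uniform over the configurations with counts $Z$, whatever $(u,u')$ is.

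Now condition on $\mathcal D$ and $Y$, on the event $\mathcal G$. The probability that $i,i'$ are adjacent or have a common neighbor in $S$ is $O(\alpha_n+d\alpha_n^2)$. By Le Cam's Poisson approximation, their $2K$ neighbor counts are within total variation $O(d\alpha_n^2)$ of independent Poisson variables with means $Dx_c+O(d^{-1/4})$. The total variation between two Poisson laws is at most the difference of their means.

It follows that the four laws of $(Y,Z)$, and hence of $(S,i,i',A_S)$, are within $O(d^{-1/4})$ of one another. Take $\Gamma=E_{Q^{kk}}G$, and note that $d^{-1/4}$ is exponentially small in $D$. The last claim follows from Part 1 applied to a single row. □

Define the average weight and the weighted vote totals by
$$\bar W^u=\frac1{sm}\sum_{i\in V}W_i^u,\qquad X_{\rho c}^u=\frac1{sm}\sum_{i\in V}W_i^u\mathbf 1\{v_{i\rho}=c\}.$$

**Lemma 3.** *For some $\epsilon_3>0$, uniformly in $\rho\in\mathcal R$ and $c$, the variables $\bar W^u-1$ and $X_{\rho c}^k-X_{\rho c}^l$ have $L^2$ norm $O(e^{-\epsilon_3D})$.*

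*Proof.* Fix $q$ and a label $c'$. Let $f_i$ indicate that the parent gives node $i$ the label $c'$ on $S_0\cup S'_{q\rho}$, before matching. Put
$$\Delta_{qc'}=\frac1m\sum_{i\in S'_{q\rho}}(W_i^k-W_i^l)f_i.$$
The diagonal terms of $E\Delta_{qc'}^2$ total $O(M/m)$, since $W_i^u\le M$ and $EW_i^u=O(1)$. For the other terms, apply Lemma 2 with $G=f_if_{i'}$. The four copies of $\Gamma$ cancel, so
$$E\Delta_{qc'}^2=O(m^{-\epsilon_1}+e^{-\epsilon_2D}).$$
Whatever permutations the matching step selects,
$$|X_{\rho c}^k-X_{\rho c}^l|\le\frac1s\sum_q\sum_{c'}|\Delta_{qc'}|.$$
Minkowski's inequality proves the claim for the vote totals. Lemma 2 with $G\equiv1$ gives the same second moment bound for $m^{-1}\sum_{i\in S'_{q\rho}}W_i^u-1$. Averaging over $q$ proves the claim for $\bar W^u$. □

**Proof of Theorem 1**

*Proof.* Write $\delta=\delta(\hat g,g)$, and recall that $n/(sm)$ is bounded.

Part 1: $h=\infty$. Choose $\beta<\min\{\epsilon_3,\eta/2\}$. Fix distinct labels $c,c'$. Let $\xi_i=1/2$ if the tie-breaking ranking of $i$ prefers $c$ to $c'$, and let $\xi_i=-1/2$ otherwise. Define
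$$U_i=\xi_i+\sum_{\rho=0}^r\big(\mathbf 1\{v_{i\rho}=c\}-\mathbf 1\{v_{i\rho}=c'\}\big),\qquad\Sigma=\frac1{sm}\sum_{i\in V}(W_i^k-W_i^l)U_i.$$
The independent signs $\xi_i$ contribute $O(\sqrt{M/m})$ to $\|\Sigma\|_{L^2}$. By Lemma 3, the votes contribute $O(Re^{-\epsilon_3D})$. Thus $\Sigma\to0$ in probability, simultaneously for all pairs $(c,c')$.

Let $\tau$ be a permutation with $\hat g_i=\tau(g_i)$ at all but $n\delta$ nodes, and take $(c,c')=(\tau(k),\tau(l))$. A correctly labeled node of community $k$ has $U_i\ge1/2$. A correctly labeled node of community $l$ has $U_i\le-1/2$. Always $|U_i|\le R+1/2$. Therefore
$$\Sigma\ge\frac{\bar W^k+\bar W^l}{2}-(R+1)M\frac{n\delta}{sm}.$$
The first term tends to 1 in probability. With probability tending to 1,
$$\delta\ge\frac{sm}{2n(R+1)M}\ge e^{-(J+\eta)D}.$$

Part 2: $h<\infty$. Let $\mathcal F$ be generated by $g$, $A$, $S_0$ and the unwatched rounds. Given $\mathcal F$, the watched rounds, including their matched votes, are independent and identically distributed. Indeed, round 0 is watched only when it is the only round.

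Draw $i,i'$ independently and uniformly from $V$. Let $\mathbb M$ be the law obtained by reweighting by $W_i^kW_{i'}^l/z$, where $z=E[\bar W^k\bar W^l]\to1$. Given $(\mathcal F,i,i')$, this density is a product over the watched rounds of the same function of each round. The watched rounds therefore remain conditionally independent and identically distributed under $\mathbb M$.

Let $E_{\rho c}=\{v_{i\rho}=v_{i'\rho}=c\}$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$z\sum_c\mathbb M(E_{\rho c})=\sum_cE[X_{\rho c}^kX_{\rho c}^l]\ge\sum_cE(X_{\rho c}^k)^2-O(e^{-\epsilon_3D})\ge\frac1K-O(e^{-\epsilon_3D}).$$
Some $c$ thus has $\mathbb M(E_{\rho c})\ge1/(2K^2)$. Jensen's inequality gives
$$\mathbb M\Big(\bigcap_{\rho\in\mathcal R}E_{\rho c}\Big)\ge(2K^2)^{-h}.$$
On this event, $c$ has at least $h\ge R/2$ votes at both nodes. At each node it is a most frequent vote and is tied with at most one other label. Also $i\ne i'$ under $\mathbb M$, and the tie-breaking rankings are unaffected by the reweighting. Hence $\mathbb M(\hat g_i=\hat g_{i'})\ge2p$, where $p=(2K^2)^{-h}/8$.

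Under the original law, it follows that
$$\Theta=\frac1{(sm)^2}\sum_{i,i'\in V}W_i^kW_{i'}^l\mathbf 1\{\hat g_i=\hat g_{i'}\}$$
has $E\Theta\ge p$. Since $\Theta\le\bar W^k\bar W^l$,
$$p\le p/2+P(\Theta>p/2)+E|\bar W^k\bar W^l-1|.$$
The last term tends to zero, so $\liminf P(\Theta>p/2)\ge p/2$.

Every pair contributing to $\Theta$ contains a mislabeled node. Thus $\Theta\le M(\bar W^k+\bar W^l)n\delta/(sm)$. With probability bounded away from zero, $\delta$ is at least a constant multiple of $1/M$, which exceeds $e^{-(J+\eta)D}$. □

### 4.3 Proof of upper bound

Our parent estimates the neighbor counts of each node and then applies a decision rule to them. The first step uses two published results.

*Regularization* (Le et al., 2017, Theorem 2.1). Consider a graph on $N$ nodes with independent edges of probability at most $\bar D/N$, and fix $C\ge1$. The following holds with probability at least $1-N^{-C}$. If edges incident to at most $10N/\bar D$ nodes are deleted, and the resulting matrix $A'$ has maximum degree $O(\bar D)$, then $\|A'-EA\|=O(\sqrt{\bar D})$.

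*Perturbation* (Lei and Rinaldo, 2015, Lemmas 5.1 and 5.3). Let $P$ be a rank $K$ blockmodel matrix with smallest nonzero singular value $\lambda$ and community proportions bounded below. Let $A'$ be symmetric, with $\|A'-P\|/\lambda$ sufficiently small. Then 2-approximate $K$-means on the $K$ leading eigenvectors of $A'$, ordered by absolute eigenvalue, mislabels a proportion $O(\|A'-P\|^2/\lambda^2)$ of the nodes.

Write $e(U,U')=\sum_{i\in U,\,j\in U'}A_{ij}$ and $B_{\max}=\max_{k,c} B_{kc}$.

---
**Algorithm 2** Estimated Neighbor Counts

**Input** A node set $S$, the matrix $A_S$, and an integer $L\ge3$.

**Output** A vector $\hat N_i\in\mathbb Z^K$ for each $i\in S$.

1. Split $S$, in order of node index, into folds $F_1,\dots,F_L$ of nearly equal size.
2. For each $t$, take the graph on $S\setminus F_t$. Delete the edges at nodes of degree above $20\bar D$, where $\bar D=|S\setminus F_t|\alpha_nB_{\max}$. Apply spectral clustering to obtain $\hat G^t_1,\dots,\hat G^t_K$.
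3. Name the clusters for $t=1$ so that the matrix $e(\hat G^1_k,\hat G^1_c)/\{(1-1/L)D|\hat G^1_k|\}$ is closest to $(\mu_{kc})$. Match the other clusterings to this one on their common nodes.
4. For $i\in F_t$, output $\hat N_{ic}=e(\{i\},\hat G^t_c)$.
---

**Lemma 4.** *For any $\gamma,C_1>0$, there is $L$ with the following property. For each fixed $S$ of size $d$, there is an event $\mathcal E$ of probability at least $1-n^{-C_1}$. On it there is a permutation $\tau$ with $\mu_{\tau(k)\tau(c)}=\mu_{kc}$ for all $k,c$, such that:*

1. *Call $i$ miscounted if $\mathcal E$ holds and $\sum_c|\hat N_{i\tau(c)}-N_{ic}|>\gamma D$, where $N_i$ is its true count vector in $S$. Each node is miscounted with probability at most $e^{-C_1D}$.*
2. *On $\mathcal E$, all but $O(d/\sqrt D)$ nodes satisfy $\|\hat N_i/D-\mu_{\tau(g_i)}\|_1\le\gamma$.*

*Proof.* Let $\mathcal E$ be the intersection of three events. The first is that every fold has $\pi_cd/L+O(d^{2/3})$ nodes of each label $c$. The second is that, for a large constant $C$,
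$$\big|e(U,U')-E[e(U,U')\mid g]\big|\le Cd\sqrt D\quad\text{for all }U,U'\subset S.\tag{4.6}$$
Both fail with probability smaller than any power of $1/n$. For (4.6), use Bernstein's inequality and a union bound over $4^d$ pairs.

The third event is that each clustering in Step 2 mislabels $O(d/D)$ nodes. To bound its probability, put $N=|S\setminus F_t|$. If $\nu=\lceil N/\bar D\rceil$ given nodes all have degree above $20\bar D$, at least $10\bar D\nu$ edges touch them. The expected number is at most $\bar D\nu$, so this has probability at most $e^{-10N}$. By a union bound, at most $N/\bar D$ nodes are trimmed, except with probability $2^Ne^{-10N}$.

The matrix $(\alpha_nB_{g_ig_j})$ has smallest nonzero singular value of order $D$. It differs from $E[A\mid g]$ by $O(\alpha_n)$ in norm. The two cited results now give the third event with the required probability.

On $\mathcal E$, (4.6) shows that the matrix in Step 3 converges to $(\mu_{kc})$ under the true naming. The selected naming $\tau$ must therefore preserve this matrix. All clusterings have vanishing error, so matching gives each of them the same naming.

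Part 1: Let $i\in F_t$. Let $\mathcal B$ consist of $F_t$ and the nodes mislabeled by clustering $t$ under its best permutation. Given $g$, the set $\mathcal B$ is independent of the edges at $i$. On $\mathcal E$ we have $|\mathcal B|\le2d/L$, and a miscounted node has more than $\gamma D/2$ neighbors in $\mathcal B$. The Chernoff bound gives probability at most
$$\{4eB_{\max}/(L\gamma)\}^{\gamma D/2}\le e^{-C_1D}$$
for large $L$.

Part 2: For large $L$, on $\mathcal E$,
$$\Big|\sum_{j\in\hat G^t_{\tau(c)}}\alpha_nB_{g_ig_j}-D\mu_{g_ic}\Big|\le\frac{\gamma D}{2K}.$$
Let $U$ be the set of $i\in F_t$ with $\hat N_{i\tau(c)}>D\mu_{g_ic}+\gamma D/K$. Applying (4.6) to $U$ and $\hat G^t_{\tau(c)}$ gives $|U|=O(d/\sqrt D)$. Downward deviations are handled in the same way. Sum over $t$ and $c$. □

**Lemma 5.** *Suppose $o/\log n\to\infty$ and $C_1\ge3$. Suppose the parent uses Algorithm 2 and returns $k$ whenever $\|\hat N_i/D-\mu_k\|_1\le\gamma$. With probability tending to 1, the event $\mathcal E$ holds in every subgraph, and matching converts every naming $\tau$ to that of the first subgraph.*

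*Proof.* Given $S$, the labels and the computation on $A_S$, the overlap is a uniformly random $o$-subset of $S$. On $\mathcal E$, Hoeffding's inequality shows that it contains at least $3\pi_{\min}o/4$ nodes of each community and at most $\pi_{\min}o/8$ exceptional nodes from Lemma 4(2). The failure probability is exponentially small in $o$, so a union bound covers all $Rs=O(n^2)$ subgraphs.

In each confusion matrix, the $K$ entries of the correct correspondence are then at least $\pi_{\min}o/2$. All other entries sum to at most $\pi_{\min}o/4$. Both matching rules select the correct correspondence. □

**Proof of Theorem 2**

*Proof.* We may assume $\eta<J$. Put $J'=J-\eta/2$, and let a superscript $H$ denote the parameters $(\kappa,\sigma,H)$.

Part 1: the decision rule. There is a finite $H\le h$ with $J^H>J'$. For finite $h$, take $H=h$. For $h=\infty$, suppose there is none. Along a sequence $H\to\infty$, some pair $k\ne l$ then has points $x^H$ with $I_k^H(x^H),I_l^H(x^H)\le J'$. By (2.2), a subsequence converges to some $x$. For each $\theta$ and $u\in\{k,l\}$, pass to the limit in
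$$\langle\theta,x^H\rangle-\sum_c\mu_{uc}\Lambda^H(\theta_c)\le J'.$$
Taking the supremum over $\theta$ gives $I_k(x),I_l(x)\le J'$, contradicting (2.1).

The sets $\mathcal K_k=\{x:I_k^H(x)\le J'\}$ are compact, convex and pairwise disjoint, and $\mu_k\in\mathcal K_k$. Choose $\gamma$ so that their pairwise $\ell_1$ distances exceed $4\gamma$. The parent runs Algorithm 2 with $L$ from Lemma 4 for $C_1=J+3$. It gives $i$ the index of the set nearest to $\hat N_i/D$.

Any permutation preserving $(\mu_{kc})$ permutes these sets accordingly. On the event of Lemma 5, a vote is therefore correct if the node is not miscounted and $N_{i\rho}/D$ is within $\gamma$ of $\mathcal K_{g_i}$.

Part 2: the vote. Fix $i$ and condition on $g_i=k$. There are finitely many closed half-spaces $\mathcal H_1,\dots,\mathcal H_t$ that miss $\mathcal K_k$ and cover all points farther than $\gamma$ from it. To obtain them, use separation and compactness to cover the points at distance exactly $\gamma$. A segment from $\mu_k$ to any farther point crosses this set, so that point is also covered.

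Call a round bad if $i$ is miscounted or $N_{i\rho}/D$ lies in some $\mathcal H_j$. Given $(g,A,S_0)$, these events are independent and identically distributed across rounds. Let $\phi_0$ be the conditional probability of miscounting, and let $\phi_j$ be that of lying in $\mathcal H_j$.

On the event of Lemma 5, an error at $i$ requires at least $\lceil R/2\rceil$ bad rounds. Apply Markov's inequality to the number of $H$-sets of bad rounds:
$$P(\text{at least }\lceil R/2\rceil\text{ bad rounds})\le\frac{\binom RH}{\binom{\lceil R/2\rceil}H}E\Big(\sum_{j=0}^t\phi_j\Big)^H\le\{2e(t+1)\}^H\sum_{j=0}^tE\phi_j^H.\tag{4.7}$$
Lemma 4 gives $E\phi_0^H\le e^{-C_1D}/\pi_k$. For $j\ge1$, $E\phi_j^H$ is the probability that all $H$ watched vectors $N_{i\rho}/D$ lie in $\mathcal H_j$. By convexity, it is at most $P(\bar N_i/D\in\mathcal H_j)$.

Off $\mathcal G$, the conditional moment generating function of $\bar N_i$ is $e^{O(D)}$. Thus (4.3) gives
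$$D^{-1}\log Ee^{\langle\theta,\bar N_i\rangle}\to\sum_c\mu_{kc}\Lambda^H(\theta_c).$$
The limit is finite everywhere and has Legendre transform $I_k^H$. The Gärtner–Ellis upper bound for closed sets (Dembo and Zeitouni, 1998, Theorem 2.3.6) yields
$$\limsup D^{-1}\log P(\bar N_i/D\in\mathcal H_j)\le-\inf_{\mathcal H_j}I_k^H\le-J'.$$
So (4.7) is at most $e^{-(J-3\eta/4)D}$. Markov's inequality for the proportion of such nodes, together with Lemma 5, completes the proof. □

### 4.4 Proof of the formulas for the exponent

**Proof of Proposition 1**

*Proof.* Part 1: Decreasing $\omega$ decreases $\Lambda$ and hence increases $J$. If $\omega$ equals a constant $w>0$, then $\Lambda^*(y)=(y\log y-y+1)/w$ and $J=J_1/w$. This gives both equalities. The bound $J\le hJ_1$ follows from $\omega\ge1/h$. Replacing the second component of the mixture defining $\omega$ by zero gives the remaining bound.

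Part 2: The convex function $\max\{I_1,I_2\}$ is unchanged by swapping the two coordinates. Its infimum is therefore $\inf_tI_1(t,t)$. The definition of $\Lambda^*$ gives
$$I_1(t,t)\ge-\tfrac12\{a\Lambda(-\theta)+b\Lambda(\theta)\}$$
for all $t$ and $\theta$. Equality holds when $a\Lambda'(-\theta)=b\Lambda'(\theta)=2t$, and this system has a solution with $\theta>0$. This proves (3.1).

Define the strictly concave function
$$\varphi(\theta)=\tfrac12\{a(1-e^{-\theta})+b(1-e^\theta)\}.\tag{4.8}$$
For $\sigma=h=\infty$, the objective in (3.1) is $\kappa\varphi(\theta)+(1-\kappa)(a-b)\theta/2$, which is at most $(a-b)\theta/2$. Its maximizer satisfies
$$\kappa be^\theta=\kappa ae^{-\theta}+(1-\kappa)(a-b)\le a.$$
Together with Part 1, this proves (3.2). When $\kappa=1/2$, the maximizer is $\log(a/b)$, where $\varphi$ vanishes.

Part 3: As $a\downarrow b$, the equation $a\Lambda'(-\theta)=b\Lambda'(\theta)$ forces $\theta\to0$. Since $\Lambda(\theta)=\theta+\theta^2E\omega/2+O(\theta^3)$, we obtain $J\sim(a-b)^2/\{4(a+b)E\omega\}$. The denominator in (3.3) is $E\omega$. □

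### 4.5 Proof of bound with exponentially many repetitions

In a close decision, the parent below votes almost at random, with a bias that grows with the degree of the node in the subgraph. This increases the influence of edges outside the overlap. The bias is exponentially small, which is why the construction needs exponentially many rounds.

**Proof of Theorem 3**

*Proof.* With $\varphi$ from (4.8), put $\Psi(\theta,w)=\kappa\varphi(\theta)+(1-\kappa)s\varphi(w\theta)$. By (3.1), $J=\Psi(\theta_*,1/s)$, where $\theta_*>0$ satisfies
$$\kappa\varphi'(\theta_*)+(1-\kappa)\varphi'(\theta_*/s)=0.$$
Strict concavity gives $\varphi'(\theta_*/s)>0$. Hence $\Psi(\theta_*,w)>J$ for $w$ slightly larger than $1/s$.

Part 1: the parent. Choose constants in the following order.

1. Let $\gamma_0=(a-b)/4$. Choose $C_0\ge2$ so that a node has degree above $(C_0-1)D$ in the whole network with probability at most $e^{-(J+1)D}$. This is possible because $s$ is fixed.
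2. Choose $\zeta>0$ so small that $w=e^\zeta/(s-1+e^\zeta)$ satisfies
$$\Psi(\theta_*,w)>J,\qquad(w-1/s)C_0\le\gamma_0/2,\qquad4\zeta C_0<\min\{\beta,1,\gamma_0^2/(8C_0)\}.$$
3. Choose $t>0$ and $\eta\in(0,1/2)$ with $\Psi(\theta_*,w)-t\theta_*>J+2\eta$.
4. Choose $0<\gamma\le\min\{1,\gamma_0/4,t/2\}$ with $2\zeta\gamma<t^2/(2C_0)$.
5. Take $L$ from Lemma 4, with $C_1\ge3$ so large that $2(e^{-C_1D}+n^{-C_1})\le e^{-(J+2)D}$.

Code the two labels as $+1$ and $-1$. Put $\lambda(z)=\exp\{\zeta D(z_1+z_2-C_0)\}$. The parent gives node $i$ a random label with mean $f(\hat N_i/D)$, where
$$f(z)=\operatorname{sign}(z_1-z_2)\times\begin{cases}1,&|z_1-z_2|\ge\gamma_0,\\ \min\{1,\lambda(z)\},&\text{otherwise.}\end{cases}$$
This rule respects swapping the labels and satisfies the hypothesis of Lemma 5.

Part 2: exceptional nodes. By symmetry, condition on $g_i=1$. Let $X_c$ and $Y_c$ count the neighbors of $i$ with label $c$ in $S_0$ and in $V$, respectively. Put
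$$\Delta(y)=\{X_1-X_2+y(Y_1-Y_2)\}/D.$$
The Chernoff bound at $\theta_*$ gives
$$\limsup D^{-1}\log P(\Delta(w)<t)\le t\theta_*-\Psi(\theta_*,w)<-J-2\eta.$$
Let $\phi_0$ be the probability, given $(g,A,S_0)$, that in one round $i$ is miscounted or $\mathcal E$ fails in its subgraph. Then $E\phi_0\le e^{-(J+2)D}$. Except with probability $3e^{-(J+2\eta)D}$, we therefore have
$$\deg(i)\le(C_0-1)D,\qquad\Delta(w)\ge t,\qquad\phi_0\le e^{-D}.\tag{4.9}$$
Fix $(g,A,S_0)$ satisfying (4.9). Our choice of $\zeta$ then gives $\Delta(1/s)\ge-\gamma_0/2$.

Part 3: the mean vote. Give a round score $+1$ if $\mathcal E$ holds and the output at $i$ is $\tau(g_i)$, and score $-1$ otherwise. Write $z=N_{i\rho}/D$ and $Z=z_1-z_2$. If $\mathcal E$ holds and $i$ is not miscounted, the mean score over the final randomization is at least
$$\lambda(z)e^{-\zeta\gamma D}\mathbf 1\{Z>\gamma\}-\lambda(z)e^{\zeta\gamma D}\mathbf 1\{Z\le\gamma\}-\mathbf 1\{Z\le-3\gamma_0/4\}.\tag{4.10}$$

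Node $i$ has $O(D)$ neighbors in $V$. Each pattern of their inclusion in $S_\rho(i)$ has probability within a factor $1+O(D^2/n)$ of its probability under independent inclusion at rate $1/s$.

Under independent inclusion, $Z$ has mean $\Delta(1/s)$. Hoeffding's inequality gives $P(Z\le-3\gamma_0/4)\le e^{-\gamma_0^2D/(8C_0)}$. Let $\bar\lambda\ge e^{-\zeta C_0D}$ be the mean of $\lambda(z)$ under this law. Reweighting by $\lambda(z)/\bar\lambda$ preserves independence and changes the inclusion rate to $w$. Under the reweighted law, $Z$ has mean $\Delta(w)\ge t$, so $P(Z\le\gamma)\le e^{-t^2D/(2C_0)}$.

By (4.10), the mean score is at least
$$\bar\lambda\Big\{\tfrac14e^{-\zeta\gamma D}-2e^{\zeta\gamma D-t^2D/(2C_0)}\Big\}-2e^{-\gamma_0^2D/(8C_0)}-2e^{-D}\ \ge\ e^{-2\zeta C_0D}.$$
The $R$ scores are conditionally independent. Their sum is nonpositive with probability at most $\exp(-Re^{-4\zeta C_0D}/2)$, which is smaller than any fixed power of $e^{-D}$. The expected proportion of nodes with nonpositive total score is thus $O(e^{-(J+2\eta)D})$. Markov's inequality and Lemma 5 finish the proof. □

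## 5 Comparison with Other Results

**Divide and Conquer Methods** The bounds of Chakrabarty et al. (2025) for `SONNET`, and of Mukherjee et al. (2021) for `PACE` and `GALE`, transfer the error of a given parent to the combined output. They give no lower bound over parents. Qian et al. (2024) obtain exponential upper bounds for voting over subsamples of independent data. Predictive assignment (Bhadra et al., 2025) can improve on the error of its parent. It uses edges again after the parent has run, and so lies outside Theorem 1.

**Information Limits** Abbe and Sandon (2015), Zhang and Zhou (2016), and Yun and Proutiere (2016) determine the recovery threshold and error exponent for the whole network. Our case $h=1$ agrees with their exponent for one subgraph, and $(\kappa,h)=(0,\infty)$ agrees with it for the whole network. Yun and Proutiere (2014) and Basu et al. (2026) study limits caused by restricted observations. Theorem 1 gives a further restriction even when every pair is observed.

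**Techniques** Tilting two communities toward a common edge distribution follows Yun and Proutiere (2016). The end of Part 1 in the proof of Theorem 1 is the discriminator argument of Hajnal et al. (1993): a correct majority must contain a voter correlated with the answer. The new ingredient is the pair of weights in Lemma 2, which a parent cannot distinguish because it cannot locate the overlap.

Algorithm 2 adapts the refinement and sample splitting methods of Gao et al. (2017) and Lei and Zhu (2017). For $h=\infty$, the ratio (3.3) is the effective sample size of Kish (1965) for the weights $w_{ij}$, divided by $d$. The appearance of $R/2$ parallels the classical loss from hard decisions in repetition coding.

**Scope** We do not treat degree corrected blockmodels or parents that are told the overlap. When $s$ grows polynomially, Theorem 1 does not cover rates between $1/n$ and $1/m$. The exact exponent for $r=e^{\beta D}$ also remains open.

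## 6 Error exponents for different values of `SONNET` parameters

**Failure with Full Data Usage** Take the symmetric model with $a=4$ and $b=1$, so that $J_1=1/2$. Let $o=m$, $D=0.1\log n$ and $r=\lceil\log^2n\rceil$, and fix any $s\ge40$. Two nodes of $V$ share a part with probability at least $1/(2s)$ in each round. Every node pair is therefore used, with probability tending to 1.

The exponent of the whole network is $n\alpha_nJ_1=(s+1)(\log n)/40$. Exact recovery is possible, with a margin that grows without bound in $s$. However, Proposition 1 gives $J\le\frac34\log4<1.04$. By Theorem 1, for every parent, `SONNET` mislabels at least $n^{0.89}$ nodes with probability tending to 1.

**Choice of the Overlap** Define $n_{\rm eff}=dJ/J_1$, the size of a fully analyzed network with the same error exponent. Table 1 evaluates (3.1) for $a/b=4$ and $h=\infty$. The entries are values of the asymptotic formula at the stated proportions, not simulation results.

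Table 1: Effective network size per 10000 nodes, rounded to the nearest hundred.

| $o$ | $s$ | Subgraph size $d$ | $n_{\rm eff}$ |
|---|---|---|---|
| 100 | 10 | 1090 | 5300 |
| 500 | 10 | 1450 | 3600 |
| 1000 | 10 | 1900 | 3400 |
| 1000 | 20 | 1450 | 2100 |
| 1000 | 50 | 1180 | 1400 |

Data usage tends to one in every row, so it does not determine the attainable accuracy. In the first three rows, a larger overlap gives both larger subgraphs and a smaller exponent.

More generally, (3.2) shows what is needed in the symmetric model when $\kappa\le1/2$. Retaining a fixed fraction of the whole-network exponent requires $\kappa$ to be exponentially small in $\sigma$. Conversely, let $s$ be fixed and $r\to\infty$. Under (C1), Theorem 2 and Proposition 1 show that any overlap with $\log n\ll o\ll m$ permits an exponent arbitrarily close to that of the whole network.
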